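# "Between two service ticks": A short proof of the blocking formula for loss systems with deferrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Erlang B system with deferrals, a customer who finds every server busy may be given one appointment to return. Kagrecha and Nair found the blocking probability when the appointments are deterministically spaced, with a closed form for one server and at most one pending deferral. Their derivation joins the steady state of one Markov chain to the transient law of another. We ask: Can the closed form be read directly off the sample path?

We show that it can, by counting two patterns in a sequence of coin tosses. The proof uses no balance equation, matrix exponential or integral, and it explains each factor of the formula. We then recover their characterization for any number of servers and any finite deferral limit from a single regeneration cycle. This second argument keeps their matrix exponential but needs no stationary distribution.

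## I. Introduction

A loss system can reduce blocking by asking some customers to come back later. The benefit is not simply the number of returning customers who get served, since each of them may cause a later customer to be turned away. Which returns really add to the throughput? How often do they occur?

Kagrecha and Nair [1] model this situation as an M/M/$K$/$K$ queue with arrival rate $\lambda$, service rate $\mu$ and at most $D$ pending deferrals. Their policy, called DSRT, schedules returns $x$ time units apart. Their theorem [1, Theorem 1] states that for $K=D=1$ the blocking probability is

$$
P_B=\frac{\rho}{1+\rho}-\frac{\rho\,\bigl(1-e^{-(\lambda+\mu)x}\bigr)}{(1+\rho)^2\bigl(1+\rho(1+\lambda x)\bigr)},\qquad \rho=\frac{\lambda}{\mu}. \tag{1}
$$

To prove it, they write a balance equation for the periods without deferrals. They then compute and integrate a matrix exponential for the periods with a deferral, and match the rates of passage between the two kinds of period. After normalization, this gives four equations for four time fractions. These are solved, and the two kinds of loss are added.

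Our main contribution is a proof of (1) that computes none of these quantities. We count departures instead of losses. When service is driven by a Poisson clock, a return adds a departure exactly when it falls between two ticks of that clock with no other arrival between them. The last term of (1) is the probability of this event divided by the mean number of customers per deferral.

For general $K$ and $D$, the same authors characterize $P_B$ through the stationary law of an auxiliary chain and a further linear system [1, Section III-C]. We derive this characterization by counting as well. The count also gives an expression of the same shape as (1) for all finite $K,D\ge1$.

Section II fixes the model. Section III-B contains the whole proof of (1), and Section III-C, which is independent of it, treats the general case.

*Related literature:* The model, the policy, formula (1), and the division of time into phases and stages all come from [1]. We know of no other proof of (1). Renewal rewards already appear in the two lemmas of [1], and our Section III-C is a shortening of that analysis. Section III-B takes a different route.

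Our tools are classical. Driving a queue by one labelled Poisson process is uniformization [2]. The fact that a single server is busy after every arrival, admitted or not, underlies the one-server case of Palm's loss formula [3]. Abramov [4] computes losses from departures in a retrial queue with one orbit place. There a customer retries until served, whereas here a customer returns only once. The ratio of Erlang B probabilities in Corollary 1 is the cost of admitting a call in the separable routing scheme of Ott and Krishnan [5].

## II. Model and Preliminaries

There are $K\ge1$ servers and no waiting room. *Fresh arrivals* form a Poisson process of rate $\lambda>0$, and service times are independent exponentials of rate $\mu>0$. Any customer who finds a free server takes it. A fresh arrival who finds none is either dropped or deferred. The return of a deferred customer is a *rearrival*, and a rearrival who finds no free server is dropped.

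A deferral lasts at most $\hat T>0$, and at most $\hat D\ge1$ deferrals may be pending. The blocking probability $P_B$ is the almost sure limit of the number of drops divided by the number of fresh arrivals. Our proofs show that this limit exists.

The *configuration* is $(k,d)$ when $k$ servers are busy and $d$ deferrals are pending. A *cycle* runs from one fresh arrival who finds $(K,0)$ to the next. It includes its right endpoint but not its left. Under the policy below, the system starts afresh at these instants, so the cycles are independent and identically distributed.

We use the renewal reward theorem [6, Section 3.6] in its ratio form. If two nondecreasing processes have i.i.d. increments over successive cycles, with finite means $y$ and $z>0$, then their ratio tends to $y/z$ almost surely.

## III. Bounded Deferral Times

### A. DSRT Policy

The Deterministically Spaced Rearrival Times policy of [1] has a parameter $x\in(0,\hat T]$ and the deferral limit $D=\min(\hat D,\lfloor\hat T/x\rfloor)$. A fresh arrival who finds $(K,d)$ is treated as follows.

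- If $d=0$, she is told to return after time $x$.
- If $0<d<D$, she is told to return time $x$ after the last scheduled rearrival.
- If $d=D$, she is dropped.

### B. Single-Server, Single-Deferral System

Let $K=D=1$ and $b=\lambda/(\lambda+\mu)$. Drive the system by a Poisson process of rate $\lambda+\mu$ whose points carry independent *letters*: $\mathsf A$ with probability $b$, and $\mathsf S$ otherwise. An $\mathsf A$ is a fresh arrival. An $\mathsf S$ completes the service in progress, if there is one. Almost surely, no letter coincides with a rearrival.

The server is idle just after an $\mathsf S$. It is busy just after an $\mathsf A$ or a rearrival, whether or not that customer was admitted. So, apart from the very first letter, an $\mathsf S$ is a departure exactly when it ends one of the two patterns

$$
\mathsf A\,\mathsf S\qquad\text{or}\qquad \mathsf S\bullet\mathsf S .
$$

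Both patterns consist of two consecutive letters. The second requires a rearrival $\bullet$ between them, while the first ignores rearrivals.

*The first pattern.* Each $\mathsf A$ is followed by an $\mathsf S$ with probability $1-b$, independently of the others. In the long run, this gives $1-b$ departures per fresh arrival.

*The second pattern.* Consider a cycle opened by an $\mathsf A$ at time $0$. Its only rearrival is at time $x$. The pattern occurs exactly when $(0,x)$ contains a letter, the last such letter is $\mathsf S$, and the first letter after $x$ is $\mathsf S$. This has probability

$$
\bigl(1-e^{-(\lambda+\mu)x}\bigr)(1-b)^2. \tag{2}
$$

*Fresh arrivals per cycle.* On average, $\lambda x$ of them come before time $x$. The server is busy just after time $x$ and just after each later $\mathsf A$. From any of these instants, the next fresh arrival finds it busy exactly when the very next letter is $\mathsf A$. These are independent trials with success probability $b$, and the first success ends the cycle. So the mean number of fresh arrivals in a cycle is

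$$
\lambda x+1/b. \tag{3}
$$

At any time, all but at most two of the customers so far have departed or been dropped. Hence $1-P_B$ is the long run number of departures per fresh arrival. By the renewal reward theorem, the second pattern contributes the ratio of (2) to (3). We have proved the following.

**Theorem 1** (Kagrecha and Nair). *Let $K=D=1$ and $b=\rho/(1+\rho)$. The DSRT policy has blocking probability*

$$
P_B=b-\frac{\bigl(1-e^{-(\lambda+\mu)x}\bigr)(1-b)^2}{\lambda x+1/b}. \tag{4}
$$

This is (1), because $1-b=1/(1+\rho)$ and $\lambda x+1/b=(1+\rho(1+\lambda x))/\rho$.

### C. Multiple-Servers, Multiple-Deferrals System

Now let $K,D\ge1$ be arbitrary. A cycle begins with one or more *stages* of length $x$, each ending in a rearrival. It closes with a *non-deferral phase*, during which $d=0$.

From any state, a new cycle begins within time $Dx+1$ with probability bounded away from zero. Indeed, it suffices that no fresh arrival comes for time $Dx$, and that $K+1$ of them then come within unit time while nobody departs. So from any state, the time to the next cycle has finite mean.

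#### 1) Stages and rearrivals in a cycle

Index vectors and matrices by the configurations with $0\le k\le K$ and $1\le d\le D$. As in [1], let $Q$ be the generator that governs a stage. Its transitions are:

- $(k,d)\to(k+1,d)$ at rate $\lambda$, for $k<K$;
- $(K,d)\to(K,d+1)$ at rate $\lambda$, for $d<D$;
- $(k,d)\to(k-1,d)$ at rate $k\mu$, for $k>0$.

Let $J$ be the zero-one matrix of the rearrival move $(k,d)\to(\min(k+1,K),d-1)$ for $d\ge2$. Its rows with $d=1$ are zero, since no further stage follows in that cycle. Let $\delta$ be the unit row vector at $(K,1)$.

The entry of $\delta(e^{Qx}J)^n$ at a configuration is the probability that the cycle has an $(n+1)$th stage and that this stage starts there. The series $\sum_n(e^{Qx}J)^n$ converges, by the finite mean noted above. Put

$$
v=\delta\,(I-e^{Qx}J)^{-1},\qquad u=v\,e^{Qx}. \tag{5}
$$

Then $v_{k,d}$ is the mean number of stages per cycle that start in $(k,d)$, and $u_{k,d}$ is the mean number of rearrivals per cycle who find $(k,d)$.

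#### 2) Time spent in each configuration

Let $T_{k,d}$ be the mean time per cycle spent in $(k,d)$. Adding over the stages gives

$$
T_{k,d}=\int_0^x\bigl(v\,e^{Qt}\bigr)_{k,d}\,dt\qquad(d\ge1). \tag{6}
$$

For $d=0$ we use a standard fact [7, Chapter II]. If $N$ is a Poisson process of rate $\gamma$ with respect to the history of the system, and $f\ge0$ is adapted and left-continuous, then $\mathbb E\int f\,dN=\gamma\,\mathbb E\int f\,dt$. Apply this to the fresh arrivals and to a rate $\mu$ clock at each server. It shows that a cycle has on average $\lambda T_{k,d}$ fresh arrivals who find $(k,d)$, and $k\mu T_{k,d}$ departures from $(k,d)$.

Exactly one fresh arrival per cycle finds $(K,0)$. Next, fix $k<K$. The non-deferral phase ends with $K$ busy servers. So its steps $k\to k+1$ outnumber its steps $k+1\to k$ by one if it starts with at most $k$ busy servers, and the two counts are equal otherwise. The first case occurs exactly when the last rearrival of the cycle finds some $(j,1)$ with $j<k$. No other rearrival finds $d=1$. Taking means,

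$$
\lambda T_{K,0}=1,\qquad
\lambda T_{k,0}=(k+1)\mu\,T_{k+1,0}+\sum_{j<k}u_{j,1}\quad(0\le k<K). \tag{7}
$$

This gives $T_{K,0},T_{K-1,0},\dots,T_{0,0}$ in turn.

#### 3) Blocking probability characterization

**Theorem 2.** *Consider the DSRT policy with any finite $K,D\ge1$. Define $u$ and $T_{k,d}$ by (5)–(7), and let $T$ be the sum of all the $T_{k,d}$. The long run fraction of time in $(k,d)$ is $\Pi_{k,d}=T_{k,d}/T$, and*

$$
P_B=\Pi_{K,D}+\Pi_{K,0}\sum_{d=1}^D u_{K,d}. \tag{8}
$$

*Proof.* On average, a cycle has length $T$ and contains $\lambda T$ fresh arrivals and $\lambda T_{K,D}+\sum_d u_{K,d}$ drops. Apply the renewal reward theorem, and note that $1/(\lambda T)=\Pi_{K,0}$ by (7). ∎

Theorem 2 is the characterization of [1] in solved form. That paper uses the stationary law $P_{\rm start}$ of the configurations at which stages start, together with a dummy state $\mathcal D$ that is visited once per cycle. Therefore $P_{\rm start}^{k,d}=v_{k,d}P_{\rm start}^{\mathcal D}$. Since $\sum_j u_{j,1}=1$, the statements there translate as follows.

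- Its Lemma 1 says that the non-deferral phase starts with $l$ busy servers with probability $u_{l-1,1}$, for $1\le l<K$.
- Its balance equations for $d=0$ are the case $k=0$ of (7) and the successive differences of (7).
- Its ratio equations for $d\ge1$ are quotients of (6).
- Its rate matching equation reduces to $\lambda T_{K,0}=1$.
- Its Lemma 2 is (8), once the misprinted superscript $(i,j)$ there is read as $(k,d)$.

This completes the derivation of the DSRT formulas of [1]. As a supplement, we show that the integrals (6) can be avoided when only $P_B$ is wanted. Let

$$
B_k=\frac{\rho^k/k!}{\sum_{j=0}^k\rho^j/j!}
$$

be the Erlang B probability for $k$ servers, and put $u_k=\sum_{d=1}^D u_{k,d}$.

**Corollary 1.** *Under the DSRT policy with any finite $K,D\ge1$,*

$$
P_B=B_K-\frac{\displaystyle\sum_{k<K}u_k\Bigl(1-\frac{B_K}{B_k}\Bigr)}
{\displaystyle\lambda x\sum_{k\le K}u_k+\frac1{B_K}+\sum_{0\le j<k<K}\frac{u_{j,1}}{B_k}}. \tag{9}
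$$

*Proof.* We have $B_0=1$ and $1/B_k=1+k/(\rho B_{k-1})$. Comparing coefficients therefore gives, for any numbers $a_0,\dots,a_K$,

$$
\sum_{k\le K}a_k=\frac{a_K}{B_K}+\sum_{k<K}\frac1{B_k}\Bigl[a_k-\frac{k+1}{\rho}\,a_{k+1}\Bigr]. \tag{10}
$$

First take $a_k=\lambda T_{k,0}$ and use (7). The stages have total mean length $x\sum_k u_k$, so the denominator in (9) equals $\lambda T$.

Next take $a_k=\lambda\sum_{d=0}^D T_{k,d}$. A whole cycle has equally many steps $k\to k+1$ and $k+1\to k$, so the bracket in (10) equals $-u_k$. Hence

$$
a_K=B_K\lambda T+\sum_{k<K}u_k\frac{B_K}{B_k}.
$$

Here $a_K$ is the mean number of fresh arrivals per cycle who find all servers busy. A cycle has as many rearrivals as deferrals, so its mean number of drops is $a_K-\sum_{k<K}u_k$. Dividing by $\lambda T$ gives (9). ∎

For $K=D=1$ we have $B_1=b$, $u_0+u_1=1$ and $u_0=(1-b)(1-e^{-(\lambda+\mu)x})$, so (9) reduces to (4).

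## IV. Concluding Remarks

With one server and one pending deferral, the benefit of deferring is the frequency of the single pattern $\mathsf S\bullet\mathsf S$. This works because the most recent event alone determines whether the server is busy. With several servers that property fails, and our formulas still need the matrix exponential and the linear system in (5). We have not treated the exponentially spaced policy of [1, Section IV]. Formula (9) may help with the many-server questions raised in [1], since it separates the gain from the Erlang B term.
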